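# Excluded Trees Determine the Depth of Compact Proximity-aware Graph Neural Networks on Subgraph-closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Message Passing (SMP) makes graph neural networks (GNNs) proximity-aware by propagating random node signals. Linear SMP preserves one normalized proximity, up to additive error, in a dimension independent of the number of nodes $N$. Non-linear SMP preserves every finite-length walk-based proximity, but with no bound on the representation size. We determine when size independence is possible for the shortest distance truncated at a fixed length $L$, with per-pair failure probability $\delta\le1/4$. Fix a subgraph-closed class and a depth $r$. If the class omits a member of each of finitely many explicit families of trees, a Boolean max-aggregation GNN succeeds with $O(\log(1/\delta))$ bits per node. Otherwise, every stochastic GNN of depth $r$ needs $\Omega(N^{1/r}\log(1/\delta))$ bits. On forests and on planar graphs, when $L$ divides $r$ and hidden width is unrestricted, the optimal size is $\Theta(N^{L/r}\log(1/\delta))$. On every subgraph-closed class, constant size requires constant depth, requires depth $\Theta(\log N)$, or is impossible.

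## 1 Introduction

Many applications of GNNs, such as link prediction, compute one representation per node and answer queries about a pair from its two representations. Zhang et al. [1] show that permutation-equivariant GNNs cannot preserve any non-trivial walk-based proximity in this way. Their remedy, SMP, passes messages on independent random signals.

SMP comes with two guarantees. Its linear version approximates a power of the normalized adjacency matrix $\tilde{\mathbf A}$ in a dimension that depends only on the additive error and the failure probability [1, Theorem 2]. Its non-linear version preserves every length-$L$ walk-based proximity after $L$ rounds [1, Theorem 3]. The second guarantee is more general, but its proof stores a whole neighborhood in each representation.

Can the second guarantee be obtained at the size of the first? Consider adjacency in a forest. A constant number of bits is enough if each node stores a short fingerprint of itself and one of its parent. A shallow GNN, however, cannot tell which neighbor should be the parent. We show that no other encoding avoids this difficulty. At depth $L$, preserving distances up to $L$ on forests takes $\Omega(N)$ bits per node, the same order as one-hot identifiers.

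When does more depth help, and by how much? We answer this question for truncated distances on classes of graphs closed under taking subgraphs. Our contributions are as follows, for fixed $L$ and per-pair failure probability $\delta\le1/4$.

- We give an exact criterion for size-independent representations at every depth $r$, in terms of explicit excluded trees. If it fails, $\Omega(N^{1/r}\log(1/\delta))$ bits are needed, whatever the signal distribution, hidden width and decoder (Theorem 1 and Corollary 1). If it holds, a Boolean max-aggregation GNN of width $O(\log(1/\delta))$ succeeds at the same depth (Theorem 2).
- We prove that the optimal size is $\Theta(N^{L/r}\log(1/\delta))$ when $L$ divides $r$, on every such class that has bounded expansion and contains all forests. Planar graphs are an example. This upper bound does not restrict hidden width (Theorem 3 and Corollary 2).
- We classify the depth needed for constant size as constant, logarithmic or unattainable (Corollary 3).

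Section 2 discusses earlier work. Section 3 defines the model and proves the lower bound. Section 4 develops the matching constructions, Section 5 derives the consequences, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Related Work

P-GNN [2] captures distances through random anchors. Random node features increase the expressive power of GNNs [3], [4], and neighborhood sketches are used for link prediction [5]. Loukas [6] derives depth–width lower bounds from congestion between layers. Our lower bounds allow unlimited hidden width and constrain only the output. Nerem et al. [7] study which graph invariants random-feature GNNs approximate uniformly over graph sizes. They also implement color coding [8] with max aggregation to detect trees. Our Boolean architecture uses a similar dynamic program to select nodes on which two endpoints agree.

The closest results concern randomized labels computed by an encoder that sees the whole graph. Constant-size labels for small distances exist for trees [9] and planar graphs [10]. Esperet, Harms and Kupavskii [11] prove that a subgraph-closed class has them for every $L$ exactly when it has bounded expansion. We determine what remains of this theorem at each finite depth. The criterion changes, and forests already fail it.

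In distributed computing, Barenboim and Elkin [12] compute forest decompositions by peeling. They prove a trade-off between rounds and out-degree using Linial's lower bound [13]. For $L=1$, our Theorem 3 is their peeling followed by hashing. Its logarithmic-depth endpoint is anticipated by the decompositions in [14]. To our knowledge, the exact criterion and the exponent $L/r$ for arbitrary encodings are new. Excluded subdivided trees, together with greedy embedding arguments, also underlie the tree rank of Gajarský et al. [15], introduced for first-order model checking.

Two of our tools are known, and we reprove them in the appendix. Lemma 1 is the edge–vertex entropy inequality for factors of i.i.d. processes [16], [17]. Lemma 5 follows from the theory of weak coloring numbers [18], [19]. We also use the search-tree idea behind representative families [20], and Bloom filters [21].

## 3 Stochastic GNNs and Analyses

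We first define the model and the obstructions, and then prove the lower bound.

Graphs are finite, simple, undirected and featureless, and $\mathbf A$ denotes the adjacency matrix. Throughout, $\mathcal C$ is a class closed under isomorphism and subgraphs, $L,r\ge1$ are integers, and $0<\delta\le1/4$. Logarithms are in base 2. The *$\ell$-subdivision* of a graph replaces each edge by a path of length $\ell$. Positions on a path start at 0.

**Definition 1 (Stochastic GNN).** Every node receives an independent signal from a common, arbitrary distribution. The *$r$-view* of $v$ is the subgraph formed by the walks of length at most $r$ from $v$, rooted at $v$ and carrying its signals. A *stochastic GNN of depth $r$ and size $B$* outputs $\mathbf H_v\in\{0,1\}^B$ as a measurable, isomorphism-invariant function of the $r$-view.

Any $r$ message-passing layers with a $B$-bit output have this form. Conversely, when the signals are distinct, $r$ layers with injective messages recover the $r$-view. The normalization in linear SMP reads degrees, so its $K$ propagation steps have depth at most $K+1$.

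**Definition 2 (Optimal size).** Let $B_{\mathcal C}(N,L,r,\delta)$ be the least size of a depth-$r$ stochastic GNN for which some decoder $\mathcal F_{\rm de}$ satisfies
$$P\big(\mathcal F_{\rm de}(\mathbf H_i,\mathbf H_j)=\min\{\operatorname{dist}(i,j),L+1\}\big)\ge1-\delta$$
for every pair $i,j$ in every $G\in\mathcal C$ with at most $N$ nodes. The GNN and the decoder may depend on all the parameters. The value is $\infty$ if no size suffices.

Take the $\ell$-subdivision of the infinite rooted tree in which every node has $k$ children. Let $U_k(\ell,h)$ be its truncation at depth $h$, or a single node if $h\le0$.

**Definition 3 (Obstructions).** A *shape* is a triple of integers $(p,\ell,q)$ with $\ell\ge1$, $0\le q\le p\le r$ and $p+\ell+q\le L$. Put
$$\alpha=r-p,\qquad \beta=r-q,\qquad t=\min(\ell+p,\beta),\qquad g=\min(\alpha,\beta-\ell).\tag{1}$$
The tree $T_k(p,\ell,q)$ consists of:

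1. a path, the *spine*, through $i,a,b,j$ in this order, with segments of lengths $p,\ell,q$;
2. a copy of $U_k(\ell,\alpha)$ rooted at $a$;
3. $k$ further paths of length $t$, the *arms*, starting at $b$;
4. if $g>0$, a copy of $U_k(\ell,g)$ rooted at position $\ell$ of each arm.

The class $\mathcal C$ is *$(L,r)$-free* if, for every shape, some $T_k(p,\ell,q)$ is not in $\mathcal C$.

There are finitely many shapes and $T_k\subseteq T_{k+1}$, so in a free class one $k$ works for all shapes. For $k\ge2$ and $h\ge0$, the tree $U_k(\ell,h)$ has at most $2\ell k^{\lceil h/\ell\rceil}$ nodes. Adding the four parts gives
$$|T_k(p,\ell,q)|\le7Lk^{\lceil r/\ell\rceil}\qquad(k\ge2).\tag{2}$$

The next lemma limits the mutual information between neighbors in a symmetric tree. Its proof is in Appendix A.1.

**Lemma 1.** Call the two sides of the $k$-regular tree left and right. Put independent signals on its nodes and edges, identically distributed within left nodes, within right nodes and within edges. Let each node $x$ compute a $B$-bit label $f_x$ from the signals within a fixed radius, by an isomorphism-invariant rule that may depend on its side. Then $I(f_a;f_b)\le2B/k$ for every edge $ab$.

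**Theorem 1.** If $T_k(p,\ell,q)$ belongs to $\mathcal C$ and has at most $N$ nodes, then
$$B_{\mathcal C}(N,L,r,\delta)\ge\frac k8\log\frac1\delta.$$

*Proof.* We construct two subgraphs of $T_k=T_k(p,\ell,q)$ in which a pair of nodes has the same two views. The pair is close in one and disconnected in the other.

Take the $\ell$-subdivision of the $k$-regular tree, and call the original nodes *branch nodes*. Attach to each left branch node $a$ a path of length $p$ ending in $i_a$. Attach to each right branch node $b$ a path of length $q$ ending in $j_b$. Call these paths *tails*, and call the resulting tree $\mathbb T$. Write $\operatorname{Ball}(x)$ for the ball of radius $r$ in $\mathbb T$. For an edge $ab$ of the original tree, written $a\sim b$, let $P_{ab}$ be the path from $i_a$ to $j_b$. Define the subtrees
$$V_a=\operatorname{Ball}(i_a),\qquad V_b=\operatorname{Ball}(j_b)\cap\bigcup_{a'\sim b}(P_{a'b}\cup V_{a'}).$$
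Fix $a\sim b$. Let $G_1=V_a\cup P_{ab}\cup V_b$, and let $G_0$ be the disjoint union of a copy of $V_a$ and a copy of $V_b$. We have $G_1\cap\operatorname{Ball}(i_a)=V_a$ and $G_1\cap\operatorname{Ball}(j_b)=V_b$. Hence $i_a$ and $j_b$ have views $V_a$ and $V_b$ in both graphs.

*Both graphs embed in $T_k$.* Root $\mathbb T$ at a branch node and remove that node's tail. Nodes at depths divisible by $\ell$ then have at most $k$ children, and all other nodes have at most one. So the truncation at depth $h$ embeds in $U_k(\ell,h)$, root to root. In particular, $V_a$ embeds in the first spine segment together with part 2 of Definition 3.

The tree $V_b$ contains the tail of $b$ and, for each $a'\sim b$, the first $t$ edges of the path from $b$ to $i_{a'}$. Any other node of $V_b$ lies beyond some $a'$, off its tail. Such a node is within distance $\beta-\ell$ of $a'$. It is also within distance $\alpha$ of some $a''\sim b$, and $a'$ is the closest of these. It is therefore within distance $g$ of $a'$. Thus $V_b$ embeds in the last spine segment together with parts 3 and 4.

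These two portions of $T_k$ are disjoint, so $G_0$ embeds. In $G_1$, every node outside $P_{ab}$ hangs from $a$ or from $b$. Those hanging from $a$ lie in $V_a$ because $g\le\alpha$. Those hanging from $b$ lie in $V_b$ because $\alpha-\ell\le\beta$. Mapping $P_{ab}$ to the spine embeds $G_1$.

*Information.* Let $f_a$ be the GNN's output on the view $V_a$, and let $f_b$ be its output on $V_b$. Regard the signals on a branch node and its tail as one node signal, and those inside a subdivided edge as one edge signal. The definitions of the views are symmetric, so Lemma 1 gives $I(f_a;f_b)\le2B/k$.

In $G_1$ the outputs have the joint law of $(f_a,f_b)$. In $G_0$ they have the product of its marginals. The decoder returns $p+\ell+q$ with probability at least $1-\delta$ under the first law and at most $\delta$ under the second. Data processing for relative entropy gives
$$\frac{2B}k\ge I(f_a;f_b)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.\tag{3}$$
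This proves the theorem. ∎

**Corollary 1.** (a) If $\mathcal C$ is not $(L,r)$-free, then $B_{\mathcal C}(N,L,r,\delta)=\Omega(N^{1/r}\log(1/\delta))$ as $N\to\infty$.

(b) If $\mathcal C$ contains all forests and $N\ge4$, then
$$B_{\mathcal C}(N,L,r,\delta)\ge\frac{N^{1/\lceil r/L\rceil}}{112L}\log\frac1\delta.$$

*Proof.* In (a), some shape has $T_k\in\mathcal C$ for all $k$. Take $k=\lfloor(N/(7L))^{1/r}\rfloor$ and use (2).

For (b), put $x=(N/(7L))^{1/\lceil r/L\rceil}$. It suffices to show $B\ge\frac x{16}\log(1/\delta)$. If $x\ge2$, use the shape $(0,L,0)$ and $k=\lfloor x\rfloor$. If $x<2$, compare the two ends of an edge with ends of two disjoint edges. Their mutual information is at most $B$, so the argument in (3) gives $B\ge\frac14\log(1/\delta)$. ∎

**Remark 1 (Other proximities).** For the shape $(0,L,0)$, the decoder only has to tell one walk of length $L$ from no walk. For fixed $L,r$ and large $N$, Corollary 1(b) therefore also applies to decoding $\mathbf A^L$ with additive error below $1/2$. This includes common-neighbor counts. It likewise applies to decoding $\tilde{\mathbf A}^L$ within any multiplicative factor. The additive guarantee of linear SMP is unaffected, since the hard pair has normalized proximity below $1/k$.

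**Remark 2 (Decoders that read all signals).** In [1, Theorem 3], the decoder also receives the full signal matrix $\mathbf E$. For fixed $L,r$ and $\delta=1/4$, forests on $N$ nodes still require $\Omega(N^{1/(2\lceil r/L\rceil)})$ bits.

To see this, take the largest $k$ with $|T_k(0,L,0)|^2\le N/4$. Give the nodes of $G_0$ or $G_1$ independent uniform row indices in $\{1,\dots,N\}$. With probability at least $7/8$ they are distinct, and we pad the graph with isolated nodes. The two acceptance probabilities are thus at most $3/8$ and at least $5/8$. For each fixed $\mathbf E$, Lemma 1 applies with the indices as signals. Averaging over $\mathbf E$, by convexity of relative entropy, gives $B=\Omega(k)$.

## 4 Compact Stochastic Message Passing

We now show that the trees $T_k$ are the only obstructions. We describe the architecture, prove its guarantee, and then treat sparse classes that contain obstructions.

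### 4.1 A Boolean Framework

Fix an integer $n$. A *pattern* is a rooted tree with at most $n$ nodes, depth at most $r$, one marked node, and node colors in $\{1,\dots,16n^2\}$. Let $\Pi$ be the number of patterns up to isomorphism. Each node $v$ draws a uniform color in $\{1,\dots,16n^2\}$ and an independent uniform *fingerprint* $\zeta(v)\in\{1,\dots,16\Pi^2\}$.

For a pattern $\tau$, consider the color-preserving homomorphisms from $\tau$ to $G$ that send the root to $v$. Let $M_\tau(v)$ be the set of images of the mark. *Boolean SMP* outputs at $v$ the indicator vector of $\zeta(M_\tau(v))$ for every $\tau$.

These bits are computed by $r$ layers of max aggregation. Let $\tau$ now range over colored rooted trees of the same size and depth in which at most one node has a prescribed fingerprint. Let $h_\tau(v)$ indicate that a homomorphism respecting these labels sends the root to $v$. Then
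$$h_\tau(v)=\mathbf 1[v\text{ matches the root of }\tau]\ \wedge\ \bigwedge_{\tau'}\ \max_{u\text{ adjacent to }v}h_{\tau'}(u),\tag{4}$$
where $\tau'$ ranges over the subtrees at the children of the root, and an empty maximum is 0.

A node $v$ *reports* $(e,z)$ if $\zeta(M_\tau(v))=\{z\}$ for some pattern whose mark has depth $e$. The decoder returns the least $e+e'\le L$ such that, for some $z$, node $i$ reports $(e,z)$ and node $j$ reports $(e',z)$. If there is none, it returns $L+1$.

### 4.2 Optimality on Free Classes

**Theorem 2.** If $\mathcal C$ is $(L,r)$-free, there is an $n$ such that a majority vote over $O(\log(1/\delta))$ independent copies of Boolean SMP meets Definition 2 on all of $\mathcal C$. Its signals, hidden states and outputs have $O(\log(1/\delta))$ bits, with a constant depending only on $\mathcal C,L,r$.

The proof shows that two nearby nodes can single out the same node on a shortest path between them. Fix $k$ such that $\mathcal C$ contains no $T_k$ of any shape, and fix $G\in\mathcal C$. Below, *bounded* means at most a function of $L,r,k$. Each construction takes maps of bounded size to a map of bounded size, and we apply only boundedly many constructions.

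A *tree map at $v$* is a homomorphism $\varphi$ from a finite rooted tree $\tau$ to $G$ that sends the root to $v$. A *variant* of $\varphi$ is a homomorphism $\psi:\tau\to G$ such that, for all nodes $y,z$ of $\tau$:

- **(V1)** $\psi(y)=\psi(z)$ implies $\varphi(y)=\varphi(z)$;
- **(V2)** $\psi(y)\in\varphi(\tau)$ implies $\psi(y)=\varphi(y)$.

A variant is *rooted* if it sends the root to $v$. On any subtree, a variant restricts to a variant. If the nodes of $\varphi(\tau)$ have distinct colors, every homomorphism that induces the same coloring of $\tau$ is a variant.

**Definition 4 (Pins and blockers).** A node $v$ *$h$-pins* $(e,x)$ if some tree map at $v$, of bounded size and depth at most $h$, has a node at depth $e$ that every rooted variant sends to $x$.

Let $\mathcal P$ be a family of paths starting at $v$. A path *meets* $(e,x)$ if it has $x$ at position $e$. A *blocker* of $\mathcal P$ is a set of pairs $(e,x)$ with $e\ge1$ such that every path in $\mathcal P$ meets one of them. A set of pairs is *small* if it has at most $s=L\max|T_k|$ elements, where the maximum is over shapes.

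The family $\mathcal P$ is *$h$-certified* if every $P\in\mathcal P$ has a *certificate*. This is a tree map at $v$, of bounded size and depth at most $h$, with a distinguished path from the root called the *stem*. The map must send the stem to $P$, and every rooted variant must send the stem to a member of $\mathcal P$.

**Lemma 2.** (a) If $i$ $r$-pins $(p,a)$ and $a$ $(r-p)$-pins $(e,x)$, then $i$ $r$-pins $(p+e,x)$.

(b) If a family of paths from $v$ is $h$-certified and $X$ is a small inclusion-minimal blocker of it, then $v$ $h$-pins every element of $X$.

(c) If $v$ $h$-pins $(e,x)$ and $e=\operatorname{dist}(v,x)$, then some nonempty family of shortest paths from $v$ to $x$ is $h$-certified.

*Proof.* (a) Attach the second tree map at the distinguished node of the first.

(b) By minimality, each $\xi\in X$ has a path $P_\xi$ in the family that meets $\xi$ and no other element of $X$. Join their certificates at the root. The image of the joined map contains every node occurring in $X$. A rooted variant sends the stem of $P_\xi$ into the family, so its image meets some $\xi'\in X$. By (V2), $P_\xi$ also meets $\xi'$. Hence $\xi'=\xi$, and $\xi$ is pinned.

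(c) Let $\varphi:\tau\to G$ witness the pin, and let the stem lead to the distinguished node. Take the images of the stem under all rooted variants, including $\varphi$ itself. They are walks of length $e$ from $v$ to $x$, and hence shortest paths.

To certify the path given by a rooted variant $\psi$, join $\psi$ and $\varphi$ at the root. Let $\psi'$ be the restriction of a rooted variant of the joined map to the first copy of $\tau$. It satisfies (V1) for $\psi$, and therefore for $\varphi$. If $\psi'(y)\in\varphi(\tau)$, two uses of (V2) give $\psi'(y)=\psi(y)=\varphi(y)$. So $\psi'$ is a rooted variant of $\varphi$, as required. ∎

We next identify the nodes from which $U_k(\ell,h)$ can be grown. Fix $\ell\le L$. Every node is *$h$-rich* for $h\le0$. For $1\le h\le r$, let $\mathcal R_h(v)$ be the family of paths of length $\min(\ell,h)$ from $v$ to an $(h-\ell)$-rich node. Call $v$ *$h$-rich* if $\mathcal R_h(v)$ has no small blocker.

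**Lemma 3.** Let $0\le h\le r$. Every $h$-rich node has a tree map of bounded size and depth at most $h$ whose variants, rooted or not, all send the root to an $h$-rich node.

*Proof.* We use induction on $h$, with a single node for $h=0$. Let $v$ be $h$-rich with $h\ge1$.

First choose a bounded subfamily of $\mathcal R_h(v)$ by the following search. Start with $X=\emptyset$ and choose a path that meets no element of $X$. If $|X|<s$, recurse on $X\cup\{(e,x)\}$ for each pair with $e\ge1$ met by that path. At most $(L+1)^s$ paths are chosen. They have no small blocker $X^*$: otherwise we could follow the search inside $X^*$ until $X=X^*$, where the chosen path avoids $X^*$.

Form a tree with one leg from the root for each chosen path. If $h>\ell$, attach the inductive map for $h-\ell$ at the end of each leg. Call the resulting map $\varphi$, and let $\psi$ be a variant that sends the root to $v'$. By (V1) and induction, $\psi$ sends the legs to members of $\mathcal R_h(v')$.

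Suppose these images have a small blocker. We may assume that it consists of pairs $(e,\psi(y))$ with $y$ a leg node at depth $e$. By (V1), the corresponding pairs $(e,\varphi(y))$ form a small blocker of the chosen paths, a contradiction. So $v'$ is $h$-rich. ∎

By (V1), the family of all paths of a given length $t'\le L$ from a node is $t'$-certified. If $t'\ge\ell$ and $0<h\le r$, its subfamily with an $h$-rich node at position $\ell$ is $\max(t',\ell+h)$-certified: attach the map of Lemma 3 at that position. In particular, $\mathcal R_h(v)$ is $h$-certified.

**Lemma 4.** If $m=\operatorname{dist}(i,j)\le L$, there are a node $x$ and integers $e,e'$ with $e+e'=m$ such that $i$ $r$-pins $(e,x)$ and $j$ $r$-pins $(e',x)$.

*Proof.* A *state* consists of an $r$-pin $(p,a)$ of $i$ and an $r$-pin $(q,b)$ of $j$ such that $p+\ell+q=m$, where $\ell=\operatorname{dist}(a,b)$. The pins $(0,i)$ and $(0,j)$ form a state. We show that a state with $\ell\ge1$ yields one with smaller $\ell$, so that at most $L$ steps reach $\ell=0$.

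By symmetry assume $q\le p$. Since $p\le r$, the triple $(p,\ell,q)$ is a shape. We use the notation (1) and richness with respect to this $\ell$. Fix a shortest path $\Gamma$ from $a$ to $b$.

*Step 1.* Suppose that $a$ or $b$ is not $h$-rich for some $h\le\alpha$, and take the least such $h$. Say it is $a$; the other case is the same because $\alpha\le\beta$. By minimality, $b$ is $(h-\ell)$-rich, so an initial segment of $\Gamma$ belongs to $\mathcal R_h(a)$. A small minimal blocker of this family contains a pair $(e,x)$ met by $\Gamma$. By Lemma 2(a) and (b), $i$ $r$-pins $(p+e,x)$. Since $\operatorname{dist}(x,b)=\ell-e$, we have a smaller state.

*Step 2.* We may now assume that $a$ is $\alpha$-rich and $g$-rich. Let $\mathcal P$ be the family of paths of length $t$ from $b$ with a $g$-rich node at position $\ell$, with no condition if $g\le0$. This family is $\beta$-certified. We claim that it has a small blocker.

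Otherwise we embed $T_k(p,\ell,q)$ in $G$. As the spine, take a shortest path from $i$ to $j$ through $a$ and $b$. Add the $k$ arms from $\mathcal P$ one at a time. To grow $U_k(\ell,h)$ at an $h$-rich node $v$, add $k$ paths from $\mathcal R_h(v)$ and continue from their ends with $h-\ell$.

At each moment the set $Z$ of used nodes has size at most $|T_k|$. So $\{1,\dots,L\}\times Z$ is small and does not block the family in use. The next path can therefore be chosen to avoid $Z$ after its start. This completes the embedding, contradicting the choice of $k$.

*Step 3.* Let $X$ be a small minimal blocker of $\mathcal P$. By Lemma 2, $j$ $r$-pins $(q+e,x)$ for every $(e,x)\in X$. If the reverse of $\Gamma$ meets an element of $X$, we have a smaller state. If $(\ell+p,i)\in X$, both endpoints pin $i$ and we are done.

In the remaining case, Lemma 2(c) gives a nonempty $r$-certified family $\mathcal Q$ of shortest paths from $i$ to $a$. For $P\in\mathcal Q$, follow $\Gamma$ backwards and then $P$ backwards. This is a shortest path from $b$ to $i$, and its first $t$ edges form a member of $\mathcal P$. It must meet $X$ at a position strictly between $\ell$ and $\ell+p$. Hence
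$$\{(\ell+p-e,x):(e,x)\in X,\ \ell<e<\ell+p\}$$
is a small blocker of $\mathcal Q$. A minimal blocker inside it is nonempty, so Lemma 2(b) shows that $i$ $r$-pins one of these pairs $(\ell+p-e,x)$. Node $j$ $r$-pins $(q+e,x)$, and the two positions sum to $m$. ∎

*Proof of Theorem 2.* Let $n$ bound the sizes of the two tree maps in Lemma 4. Fix $G,i,j$ and consider one copy of Boolean SMP.

Condition on the colors, and choose one node from each nonempty set $M_\tau(i)$ and $M_\tau(j)$. At most $2\Pi$ nodes are chosen, so with probability at least $7/8$ distinct chosen nodes have distinct fingerprints. Matching reports $(e,z)$ and $(e',z)$ then come from a common node, which gives $\operatorname{dist}(i,j)\le e+e'$. Thus the decoder does not underestimate the truncated distance.

Suppose that $\operatorname{dist}(i,j)\le L$. The two maps of Lemma 4 do not depend on the signals. With probability at least $7/8$, the at most $2n$ nodes in their images have distinct colors. Coloring the two trees accordingly gives patterns $\tau,\tau'$ with $M_\tau(i)=M_{\tau'}(j)=\{x\}$. Thus the decoder does not overestimate.

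One copy is therefore correct with probability at least $3/4$. Hoeffding's inequality gives the claim for the majority vote. ∎

### 4.3 Extension to Sparse Classes

Call $\mathcal C$ *$L$-sparse* if there is a $\rho$ with the following property: whenever $\mathcal C$ contains a subdivision of a simple graph $F$ in which each edge becomes a path of length at most $L$, we have $|E(F)|\le\rho|V(F)|$. Planar graphs are $L$-sparse with $\rho=3$. A class has *bounded expansion* if it is $L$-sparse for every $L$. The following global property is proved in Appendix A.2.

**Lemma 5.** If $\mathcal C$ is $L$-sparse, there is an integer $c$ with the following property. Every $G\in\mathcal C$ has node sets $Q(v)\ni v$ of size at most $c$ such that every path of length at most $L$, with ends $a$ and $b$, contains a node of $Q(a)\cap Q(b)$.

A shallow GNN cannot in general compute these sets. We use them only to analyze a local substitute.

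**Theorem 3.** If $\mathcal C$ is $L$-sparse, $r\ge L$ and $w=\lfloor r/L\rfloor$, then
$$B_{\mathcal C}(N,L,r,\delta)=O\big(N^{1/w}\log(1/\delta)\big).$$
Moreover, size $O(N^{1/w}\log(N/\delta))$ at depth $r$ suffices to decode all the walk counts $(\mathbf A^\ell)_{ij}$, $\ell\le L$, exactly with probability at least $1-\delta$. The constants depend only on $\mathcal C$ and $L$. Hidden width is unrestricted.

*Proof.* Each node will build one list of constant length and one of length $O(N^{1/w})$.

*Peeling.* Put $\lambda=\lceil cN^{1/w}\rceil$. For each $\ell\in\{1,\dots,L\}$ separately, start with $W_0=V(G)$. A node $a\in W_{u-1}$ *leaves at stage $u$* if there is a set $X\not\ni a$ of at most $c$ nodes such that at most $\lambda$ nodes of $W_{u-1}$ lie within distance $\ell$ of $a$ in $G-X$. The remaining nodes form $W_u$.

A leaving node records such a set as $X_\ell(a)$, choosing it within distance $\ell$ and breaking ties with continuous signals. It records the at most $\lambda$ nodes as $Y_\ell(a)$. Decisions at stage $u$ depend only on the $u\ell$-view.

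If $a\in W_u$, then the choice $X=Q(a)\setminus\{a\}$ failed. So more than $\lambda$ nodes $b\in W_{u-1}$ are reached by paths of length at most $\ell$ that meet $Q(a)$ only in $a$. Lemma 5 gives $a\in Q(b)$ for each of them. Counting these pairs yields
$$(\lambda+1)|W_u|\le c|W_{u-1}|.\tag{5}$$
Hence $W_w$ is empty.

*Lists.* The *short list* of $i$ is the least set containing $(0,i)$ that is closed under the following rule: if it contains $(p,a)$, $1\le\ell\le L-p$ and $x\in X_\ell(a)$, then it contains $(p+\operatorname{dist}(a,x),x)$. The *long list* consists of the short list and the pairs $(p+\operatorname{dist}(a,y),y)$ with $(p,a)$ in the short list, $1\le\ell\le L-p$ and $y\in Y_\ell(a)$.

Their lengths are at most $\sigma=(Lc+1)^L$ and $\mu=\sigma(L\lambda+1)$. Every entry $(p,x)$ satisfies $\operatorname{dist}(i,x)\le p\le L$. Both lists are computable at depth $r$, because $p+w\ell\le wL\le r$ whenever $p+\ell\le L$.

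Suppose that $m=\operatorname{dist}(i,j)\le L$. Maintain short-list entries $(p,a)$ of $i$ and $(q,b)$ of $j$ with $p+\ell+q=m$, where $\ell=\operatorname{dist}(a,b)$. Start from $(0,i)$ and $(0,j)$. While $\ell\ge1$, assume by symmetry that $a$ leaves no later than $b$ in the peeling for $\ell$. If a shortest path from $a$ to $b$ meets $X_\ell(a)$, move $a$ to the meeting node, which decreases $\ell$. Otherwise $b\in Y_\ell(a)$, and we stop. In the end, some node occurs in the short list of one endpoint and the long list of the other, with first coordinates summing to $m$.

*Encoding.* Let each signal also contain $J=\lceil\log(2\sigma(L+1)/\delta)\rceil$ independent uniform hash values in $\{1,\dots,2\mu\}$. A node stores its short list, with nodes replaced by their hash values. It stores its long list in Bloom filters: for each $p\le L$ and each of the $J$ hash coordinates, it keeps the indicator vector of the values of the nodes listed with $p$. This takes $O(\mu J)$ bits.

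The decoder tests each short-list entry $(q,b)$ of either endpoint against each level $p$ of the other endpoint, accepting if all $J$ values are present. It returns the least accepted sum $p+q\le L$, or $L+1$ if there is none. True members are always accepted and satisfy $p+q\ge\operatorname{dist}(i,j)$. A non-member is accepted with probability at most $2^{-J}$. There are at most $2\sigma(L+1)$ tests, so the failure probability is at most $\delta$.

The statement about walk counts is proved in Appendix A.3. ∎

## 5 Consequences

### 5.1 The Depth–Size Trade-off

Corollary 1(b) and Theorem 3 give matching bounds.

**Corollary 2.** Let $\mathcal C$ be $L$-sparse and contain all forests. If $L$ divides $r$ and $N\ge4$, then
$$B_{\mathcal C}(N,L,r,\delta)=\Theta\big(N^{L/r}\log(1/\delta)\big),$$
with constants depending only on $\mathcal C$ and $L$.

For example, on planar graphs with constant $\delta$, the optimal size is $\Theta(N)$ at the depth $L$ used in [1], $\Theta(\sqrt N)$ at depth $2L$, and $\Theta(N^{1/3})$ at depth $3L$.

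### 5.2 The Depth Needed for Constant Size

Say that a depth function $r(N)$ *suffices* if $B_{\mathcal C}(N,L,r(N),1/4)$ is bounded over $N\ge2$.

**Corollary 3.** Fix $L$ and a subgraph-closed class $\mathcal C$.

(a) If, for every $\ell\le L$, the class omits the $\ell$-subdivision of some finite tree, then a constant depth suffices. The least such depth $r\ge1$ is the least one for which $\mathcal C$ is $(L,r)$-free.

(b) If the hypothesis of (a) fails and $\mathcal C$ is $L$-sparse, then depth $L\lceil\log N\rceil$ suffices, and every sufficient depth is $\Omega(\log N)$.

(c) If $\mathcal C$ is not $L$-sparse, no depth suffices.

*Proof.* (a) Every $T_k(p,\ell,q)$ contains $U_k(\ell,r-L)$, which contains the omitted subdivision when $k$ and $r$ are large. Apply Theorem 2 and Corollary 1(a).

(b) Theorem 3 gives the upper bound. For some $\ell\le L$, the class contains all $\ell$-subdivided trees, and hence $T_k(0,\ell,0)$ for all $k$ and $r$. If the size is always at most an integer $B_0$, take $k=4B_0+2$. Theorem 1 and (2) force $N<7Lk^{r(N)}$.

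(c) We use a counting argument, as in [11]. Keeping only the most common path length, we find $\ell$-subdivisions in $\mathcal C$, with $\ell\le L$, of graphs $F$ with arbitrarily large $|E(F)|/|V(F)|$. Delete each subdivided edge independently with probability $1/2$. Its ends are at distance $\ell$ exactly when it is kept. The outputs on $V(F)$ therefore predict each of $|E(F)|$ independent fair bits with error at most $1/4$. Fano's inequality gives $B|V(F)|\ge|E(F)|/6$. ∎

### 5.3 An Exact Depth

Let $\mathcal C$ consist of the forests whose components have radius at most $D$, where $D\ge L\ge2$. The least depth for constant size is exactly $D+L-1$.

Indeed, at $r=D+L-2$ the shape $(L-1,1,0)$ has $\alpha=g=D-1$ and $t=L$. Every node of $T_k$ is within distance $D$ of $b$, so all these trees lie in $\mathcal C$. At $r=D+L-1$, every shape has $\alpha\ge D$ and $g\ge D-1$. Then $T_k$ contains a path of length $\alpha+2\ell+g\ge2D+1$ and is not in $\mathcal C$. One additional layer thus reduces the optimal size from at least a power of $N$ to a constant.

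## 6 Conclusion

For truncated distances on subgraph-closed classes, finitely many families of trees decide whether stochastic message passing of a given depth can have size-independent outputs. When it can, Boolean max aggregation is enough. When it cannot, polynomially many bits are needed.

Three limitations remain. The constants in Theorem 2 are very large, so it is an expressiveness result and not a practical design. Theorem 3 bounds the outputs but not the hidden states. When $r>L$ is not a multiple of $L$, we only locate the exponent for forests and planar graphs between $1/\lceil r/L\rceil$ and $1/\lfloor r/L\rfloor$.

## References

[1] Z. Zhang, C. Niu, P. Cui, J. Pei, B. Zhang, and W. Zhu, "Permutation-equivariant and proximity-aware graph neural networks with stochastic message passing," arXiv:2009.02562.

[2] J. You, R. Ying, and J. Leskovec, "Position-aware graph neural networks," ICML, 2019.

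[3] R. Sato, M. Yamada, and H. Kashima, "Random features strengthen graph neural networks," SDM, 2021.

[4] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz, "The surprising power of graph neural networks with random node initialization," IJCAI, 2021.

[5] B. P. Chamberlain et al., "Graph neural networks for link prediction with subgraph sketching," ICLR, 2023.

[6] A. Loukas, "What graph neural networks cannot learn: depth vs width," ICLR, 2020.

[7] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809.

[8] N. Alon, R. Yuster, and U. Zwick, "Color-coding," J. ACM, 1995.

[9] N. Harms, "Universal communication, universal graphs, and graph labeling," ITCS, 2020.

[10] N. Harms, S. Wild, and V. Zamaraev, "Randomized communication and implicit graph representations," STOC, 2022.

[11] L. Esperet, N. Harms, and A. Kupavskii, "Sketching distances in monotone graph classes," APPROX/RANDOM, 2022; arXiv:2202.09253.

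[12] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," Distributed Computing, 2010.

[13] N. Linial, "Locality in distributed graph algorithms," SIAM J. Comput., 1992.

[14] J. Nešetřil and P. Ossona de Mendez, "A distributed low tree-depth decomposition algorithm for bounded expansion classes," Distributed Computing, 2016.

[15] J. Gajarský, M. Pilipczuk, M. Sokołowski, G. Stamoulis, and S. Toruńczyk, "Elementary first-order model checking for sparse graphs," LICS, 2024; arXiv:2401.16230.

[16] L. Bowen, "The ergodic theory of free group actions: entropy and the f-invariant," Groups Geom. Dyn., 2010.

[17] Á. Backhausz, B. Gerencsér, and V. Harangi, "Entropy inequalities for factors of IID," Groups Geom. Dyn., 2019.

[18] X. Zhu, "Colouring graphs with bounded generalized colouring number," Discrete Math., 2009.

[19] Z. Dvořák, "Constant-factor approximation of the domination number in sparse graphs," European J. Combin., 2013.

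[20] B. Monien, "How to find long paths efficiently," Annals of Discrete Mathematics, 1985.

[21] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," Commun. ACM, 1970.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Join $n$ left and $n$ right nodes by $k$ independent uniform perfect matchings $\pi_1,\dots,\pi_k$, and draw the signals. Apply the labeling rule wherever the relevant neighborhood is a tree, and use the all-zero label elsewhere. Let $\Lambda$ be the list of all labels. The matchings are independent and play symmetric roles, so
$$k\,I(\pi_1;\Lambda)\le I(\pi_1,\dots,\pi_k;\Lambda)\le2nB.$$
Let $x$ and $y$ be independent uniform left and right nodes, and write $\operatorname{Ent}$ for entropy. Subadditivity and $\log n!\ge n\log n-2n$ give
$$\tfrac1nI(\pi_1;\Lambda)+2\ge\log n-\operatorname{Ent}(\pi_1(x)\mid x,\Lambda).$$
The right side is the relative entropy of the law of $(x,\Lambda,\pi_1(x))$ with respect to that of $(x,\Lambda,y)$. By data processing, it is at least the relative entropy of the law of $(\Lambda_x,\Lambda_{\pi_1(x)})$ with respect to that of $(\Lambda_x,\Lambda_y)$.

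As $n\to\infty$, the neighborhoods of $x$ and $y$ of any fixed radius are disjoint trees with probability tending to 1. The last two laws therefore converge to the joint law of $(f_a,f_b)$ and to the product of its marginals. Lower semicontinuity of relative entropy gives
$$I(f_a;f_b)\le2B/k+2.$$
Applied to $u$ independent copies of the labeling, this inequality reads $uI(f_a;f_b)\le2uB/k+2$. Let $u\to\infty$. ∎

### A.2 Proof of Lemma 5

Choose an integer $\theta>\max(1,4L^3\rho)$ and put $\kappa=\theta^L$. For $v\in W\subseteq V(G)$, a *fan* at $v$ is a set of paths of length at most $L$ from $v$ to $W\setminus\{v\}$ that pairwise share only $v$. We first show that every nonempty $W$ has a node with no fan of size $\kappa$.

Suppose otherwise, and fix such a fan at every node of $W$. The *load* of a node is the number of these $\kappa|W|$ paths that contain it after their start. Consider the $L$ ranges $(\theta^{u-1},\theta^u]$, $1\le u\le L$. A path has at most $L-1$ interior nodes. So, for some $u$, at least $\kappa|W|/L$ paths have no interior node with load in the $u$-th range.

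Let $Z$ consist of $W$ and all nodes of load above $\theta^u$. The total load is at most $L\kappa|W|$, so $|Z|\le2L\kappa|W|/\theta^u$. Cut each selected path at its first node in $Z$ after the start. The interior nodes now lie outside $Z$ and have load at most $\theta^{u-1}$.

We can greedily keep at least a $1/(L\theta^{u-1})$ fraction of these paths with disjoint interiors. At most two kept paths have the same pair of ends, because paths from one fan have different last nodes. Keeping one path per pair gives a subdivision of a simple graph on $Z$ with at least $\kappa|W|/(2L^2\theta^{u-1})$ edges. Its ratio of edges to nodes is at least $\theta/(4L^3)>\rho$, a contradiction.

Now start with $W=V(G)$ and repeatedly remove from $W$ a node $v$ with no fan of size $\kappa$. Let $X(v)$ be the nodes other than $v$ of a maximal fan at that time. Then $|X(v)|\le\kappa L$, and $X(v)$ meets every path of length at most $L$ from $v$ to a node removed later. Let $Q(v)$ contain the nodes reached from $v$ by at most $L$ moves, each from a node $y$ to a member of $X(y)$. Then $|Q(v)|\le c=(\kappa L+1)^L$.

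Given a path of length at most $L$ with distinct ends $a,b$, take the end $y$ that was removed first and move it to a node of $X(y)$ on the path. This shortens the path. After at most $L$ such moves the ends coincide, at a node of $Q(a)\cap Q(b)$. ∎

### A.3 Walk Counts in Theorem 3

Give each node a uniform name in $\{1,\dots,\lceil N^2/\delta\rceil\}$. All names are distinct with probability at least $1-\delta$. A node stores its short list by name. For every entry $(p,a)$ and every $1\le\ell\le L-p$, it also stores:

- the stage at which $a$ leaves the peeling for $\ell$, which is at most $N$ by (5);
- for each $y\in Y_\ell(a)$, its name and the number $\operatorname{av}(y)$ of length-$\ell$ walks from $a$ to $y$ that avoid $X_\ell(a)$;
- for each $x\in X_\ell(a)$ and $1\le e\le\ell$, its name and the number $\operatorname{hit}_e(x)$ of length-$e$ walks from $a$ to $x$ that meet $X_\ell(a)$ only at their last position.

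Each count is at most $N^L$, so the size is $O(N^{1/w}\log(N/\delta))$. The data are computable at the same depth as the lists.

Let $(p,a)$ and $(q,b)$ be short-list entries of $i$ and $j$, and let $p+\ell+q\le L$. The decoder computes $(\mathbf A^\ell)_{ab}$ by recursion on $\ell$. For $\ell=0$ it compares names. Otherwise, assume by symmetry that $a$ leaves no later than $b$. Splitting each walk at its first visit to $X_\ell(a)$ gives
$$(\mathbf A^\ell)_{ab}=\operatorname{av}(b)+\sum_{x\in X_\ell(a)}\sum_{e=1}^{\ell}\operatorname{hit}_e(x)\,(\mathbf A^{\ell-e})_{xb},$$
where $\operatorname{av}(b)=0$ if $b\notin Y_\ell(a)$. If $\operatorname{hit}_e(x)>0$, then $\operatorname{dist}(a,x)\le e$, so the entry $(p+\operatorname{dist}(a,x),x)$ satisfies the condition of the recursion with length $\ell-e$. Starting from $(0,i)$ and $(0,j)$ recovers all the required counts. ∎
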